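# A Short Error Analysis of Label Selection by Leverage Score Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label problem with many labels can be reduced to a few binary problems by sampling labels according to their leverage scores. The main theorem of Bi & Kwok (2013) bounds the resulting error by the training error on $k$ selected labels, plus a constant times the best rank-$k$ approximation error. We show that this theorem is false as stated, and give a short proof of a corrected version. The correction keeps all labels drawn in $\lceil k\ln(k/\epsilon^2)\rceil$ trials and changes the training term. The sampling distribution, the constant approximation ratio and the success probabilities are retained. In place of matrix concentration, the proof uses one Kaczmarz recursion, Pythagoras' theorem and Markov's inequality. Binary examples show that both the label count and the training term have to change, and that the leading term $k\ln k$ is optimal for this sampling scheme.

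## 1. Introduction

A document or an image often carries several tags, taken from a vocabulary of thousands. Binary relevance (BR) fits one classifier per tag, which is costly at this scale. Label selection fits classifiers for a few tags and infers the others from them.

Bi & Kwok (2013) proposed a particularly cheap selection rule, ML-CSSP, which draws labels by leverage score until $k$ distinct ones have appeared. Their analysis uses a matrix concentration theorem of Rudelson & Vershynin (2007). It ends in a bound on the root mean square error (RMSE), their Corollary 2, which we take as the main theorem.

This theorem cannot be proved at its stated strength, because it has counterexamples. In this paper, we prove it with two changes.

1. All labels drawn in $O(k\log k)$ trials are kept. With exactly $k$ labels, no selection rule has a constant approximation ratio.
2. The training error on the selected labels is multiplied by the norm of the decoder, or replaced by the training error of BR. A mistake on one selected label can be copied to many others, and the original bound does not count these copies.

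The difficult part of the corrected theorem is the constant approximation ratio. This is known for $O(k\log k)$ trials through matrix concentration. Our contribution is an elementary proof, contained in Propositions 1 and 2, which also gives the optimal leading constant in the number of trials.

Section 2 reviews earlier work and states the original claims. Section 3 gives the corrected theorem and its proof. The counterexamples are in Section 4, and Section 5 concludes.

**Notation:** The inputs form the matrix $X$, and the labels form $Y\in\{0,1\}^{n\times d}$. For a matrix $A$, we write $A_{(i)}$ for column $i$, $A_C$ for the columns indexed by $C$, $A^C$ for the rows indexed by $C$, and $A^\dagger$ for the pseudo-inverse. The standard basis vectors are $e_i$. The top $k$ right singular vectors of $Y$ form $V\in\mathbb R^{d\times k}$, and $v_i=V^\top e_i$. We put $Y_k=YVV^\top$ and $R=Y-Y_k$. Thus
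$$\sum_{i=1}^d v_iv_i^\top=I,\qquad RV=0 .$$
For a binary prediction $\hat Y$, $\mathrm{RMSE}=\|\hat Y-Y\|_F/\sqrt n$.

## 2. Related Work

### 2.1. Label Transformation and Selection

Hsu et al. (2009) compressed the labels by a random projection. Tai & Lin (2012) used principal components, and split the RMSE into a training term and an encoding term. Chen & Lin (2012) refined this split for linear regression. Balasubramanian & Lebanon (2012) instead learned a subset of the original labels.

ML-CSSP draws labels independently with probabilities
$$p_i=\|v_i\|_2^2/k \tag{1}$$
until the set $C$ of drawn labels has size $k$. It learns an estimate $H$ of $Y_C$ and rounds $HY_C^\dagger Y$. Provided that the loop stops within a prescribed number of trials, of order $(k/\epsilon^2)\log(k/\epsilon^2)$, Bi & Kwok (2013) state the following. Here $c$ is an absolute constant.

- **S1** (their Proposition 1). With probability $1-4\epsilon^2$, $(V^\top)_C$ has rank $k$.
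- **S2** (their Corollary 1). With probability $0.9-4\epsilon^2$, $\|Y-Y_CY_C^\dagger Y\|_F\le c\|R\|_F$.
- **S3** (their Proposition 3). With probability $1-4\epsilon^2$, $\mathrm{RMSE}\le\frac2{\sqrt n}\big(\|H-Y_C\|_F+\|Y-Y_CY_C^\dagger Y\|_F\big)$.
- **S4** (their Corollary 2). With probability $0.9-4\epsilon^2$, $\mathrm{RMSE}\le\frac2{\sqrt n}\big(\|H-Y_C\|_F+c\|R\|_F\big)$.

Section 4 refutes all four.

### 2.2. Column Subset Selection Problem (CSSP)

The CSSP asks for a small set $C$ with a small approximation ratio $\|Y-Y_CY_C^\dagger Y\|_F/\|R\|_F$. For real matrices and $|C|=k$, the best worst-case ratio is $\sqrt{k+1}$ (Deshpande et al., 2006). Adaptive randomized pivoting attains it in mean square (Cortinovis & Kressner, 2024).

Independent sampling from (1) gives a constant ratio with $O(k\log k)$ columns (Drineas et al., 2008). Epperly et al. (2026) give a recent account of the corresponding least-squares theorem. Barrier methods need only $O(k)$ samples, but choose them adaptively (Boutsidis et al., 2014; Dolbeault & Chkifa, 2023).

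### 2.3. The Kaczmarz Iteration

The Kaczmarz method solves a linear system by projecting onto one equation at a time. Strohmer & Vershynin (2009) proved that its randomized form contracts in mean square. Needell (2010) and Zouzias & Freris (2013) extended this to inconsistent systems. Proposition 1 below is their calculation in matrix form, and we include its proof. Gittens & Magdon-Ismail (2023) and Epperly et al. (2024) used the iteration to bound the number of responses that a regression algorithm must read.

These convergence bounds contain an additive term from the starting point, so they do not by themselves give an approximation ratio. Epperly et al. (2024), the work closest to ours, control this term by initializing with volume sampling. We cancel it with one $k\times k$ inverse. The same inverse appears in Tanabe's (1971) formula for the limit of cyclic Kaczmarz sweeps. We are not aware of an earlier use of this combination to analyze leverage score sampling.

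## 3. Proposed Analysis

### 3.1. Randomized Sampling

Algorithm 1 differs from ML-CSSP only in its stopping rule and in offering a second decoder. Throughout, $0<\epsilon<1/2$.

> **Algorithm 1** Label selection with a fixed number of trials.
>
> 1. Compute $V$ and the probabilities (1).
> 2. Draw $i_1,\dots,i_T$ independently from (1), where $T=\lceil k\ln(k/\epsilon^2)\rceil$.
> 3. Learn the labels in $C=\{i_1,\dots,i_T\}$.
> 4. Predict as in Section 3.2.

We attach a sequence of $d\times k$ matrices to the draws. For $p_i>0$, let $P_i=v_iv_i^\top/\|v_i\|_2^2$. Set $M_0=0$ and, with $i=i_t$,
$$M_t=M_{t-1}(I-P_i)+\frac{e_iv_i^\top}{\|v_i\|_2^2}. \tag{2}$$
The rows of $M_t$ outside $C$ are zero. The first Proposition says that $M_t$ approaches a right inverse of $V^\top$, and enlarges no fixed matrix in mean square.

**Proposition 1.** *Let $B_t=I-V^\top M_t$. For every $t$ and every fixed matrix $F$ with $d$ columns,*
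$$\mathbb E\|B_t\|_F^2=k(1-1/k)^t,\qquad \mathbb E\|FM_t\|_F^2\le\|F\|_F^2 .$$

*Proof.* Let $A$ be a fixed matrix with $k$ columns, and draw $i$ from (1). Since $\sum_j v_jv_j^\top=I$,
$$\mathbb E\|A(I-P_i)\|_F^2=\|A\|_F^2-\frac1k\sum_j\|Av_j\|_2^2=\Big(1-\frac1k\Big)\|A\|_F^2. \tag{3}$$
Multiplying (2) by $V^\top$ gives $B_t=B_{t-1}(I-P_i)$. As $B_0=I$, the first claim follows by applying (3) conditionally on the earlier draws.

Multiplying (2) by $F$ gives
$$FM_t=FM_{t-1}(I-P_i)+\frac{F_{(i)}v_i^\top}{\|v_i\|_2^2}.$$
The rows of the first term are orthogonal to $v_i$, and those of the second are multiples of $v_i^\top$. Hence their squared norms add. The second term has mean square $\frac1k\sum_{j:p_j>0}\|F_{(j)}\|_2^2$. With (3), this yields
$$\mathbb E\|FM_t\|_F^2\le\Big(1-\frac1k\Big)\mathbb E\|FM_{t-1}\|_F^2+\frac1k\|F\|_F^2 .$$
The second claim follows by induction from $M_0=0$. □

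To make the right inverse exact, define
$$W=M_T(V^\top M_T)^\dagger V^\top. \tag{4}$$
The rows of $W$ outside $C$ are also zero, so $GW=G_CW^C$ for every $G$.

**Proposition 2.** *With probability at least $1-4\epsilon^2$, $(V^\top)_C$ has rank $k$. For every fixed $G\in\mathbb R^{n\times d}$, with probability at least $0.9-4\epsilon^2$,*
$$\|GW-Y\|_F^2\le\|R\|_F^2+40\,\|G-Y_k\|_F^2 .$$

*Proof.* By Proposition 1, $\mathbb E\|B_T\|_F^2\le ke^{-T/k}\le\epsilon^2$. By Markov's inequality, $\|B_T\|_F\le1/2$ with probability at least $1-4\epsilon^2$. Suppose that this holds.

Then $V^\top M_T=I-B_T$ has an inverse of spectral norm at most 2. Since $V^\top M_T=(V^\top)_C(M_T)^C$, the matrix $(V^\top)_C$ has rank $k$.

Moreover, $V^\top W=V^\top$, so $Y_kW=Y_k$. With $F=G-Y_k$, this gives $GW-Y=FW-R$. By (4) and $RV=0$, the rows of $FW$ are orthogonal to those of $R$. Thus
$$\|GW-Y\|_F^2=\|R\|_F^2+\|FW\|_F^2\le\|R\|_F^2+4\|FM_T\|_F^2. \tag{5}$$
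By Proposition 1 and Markov's inequality, the event $\|FM_T\|_F^2>10\|F\|_F^2$ has unconditional probability at most $0.1$. A union bound finishes the proof. □

The constant approximation ratio follows at once.

**Corollary 1.** *With probability at least $0.9-4\epsilon^2$,*
$$\|Y-Y_CY_C^\dagger Y\|_F\le\sqrt{41}\,\|Y-Y_k\|_F .$$

*Proof.* The matrix $D=Y_C^\dagger Y$ minimizes $\|Y-Y_CD\|_F$. Compare it with $D=W^C$, and apply Proposition 2 with $G=Y$. □

Thus the conclusions of S1 and S2 hold for Algorithm 1, with the original probabilities. Rank $k$ also forces $|C|\ge k$. Taking $4\epsilon^2=0.1$, we see that $\lceil k\ln(40k)\rceil$ trials produce $k$ distinct labels with probability at least $0.9$. This proves Proposition 2 of Bi & Kwok (2013), which is correct as stated.

#### 3.1.1. Comparison with Other Proofs

The standard proof of Corollary 1 has three parts: a spectral bound on the sampled Gram matrix $\sum_tP_{i_t}$, a variance bound for a sampled matrix product, and a deterministic inequality that combines them. The first part is the deep one. It rests on the noncommutative Khintchine inequality (Rudelson & Vershynin, 2007), the Golden–Thompson inequality (Oliveira, 2010) or Lieb's concavity theorem (Tropp, 2012).

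The proof above replaces the sum $\sum_tP_{i_t}$ by the product $B_T=(I-P_{i_1})\cdots(I-P_{i_T})$. The mean square of this product is given exactly by the one-line identity (3), so no concentration theorem is needed. The other two parts remain a few lines each.

### 3.2. Prediction

Let $H\in\mathbb R^{n\times|C|}$ hold the outputs of the learned classifiers on the training samples. Given a decoder $D\in\mathbb R^{|C|\times d}$, we obtain $\hat Y$ by rounding each entry of $HD$ to the nearer of 0 and 1.

The decoder of ML-CSSP is $D=Y_C^\dagger Y$. With this choice, (2) is used only in the analysis and is never computed. The alternative is $D=W^C$. Since $M_t$ has at most $T$ nonzero rows, running (2) then takes $O(T^2k)$ operations.

### 3.3. Error Analysis

Call a learner *label-wise* if it fits each label separately, without regard to which others were selected. Then $H=G_C$, where $G\in\mathbb R^{n\times d}$ holds the outputs that BR would produce with the same learner. Only $G_C$ is ever computed. If the learner is randomized, we condition on its random seeds, taken independent of the draws.

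The following Proposition is the corrected form of S4.

**Proposition 3.** *For Algorithm 1, each of the following holds with probability at least $0.9-4\epsilon^2$.*

*(a) For any learner, with $D=Y_C^\dagger Y$,*
$$\mathrm{RMSE}\le\frac2{\sqrt n}\Big(\|Y_C^\dagger Y\|_2\,\|H-Y_C\|_F+\sqrt{41}\,\|Y-Y_k\|_F\Big).$$

*(b) For linear regression, with $D=Y_C^\dagger Y$,*
$$\mathrm{RMSE}\le\frac2{\sqrt n}\Big(\|G-Y\|_F+\sqrt{41}\,\|Y-Y_k\|_F\Big).$$

*(c) For any label-wise learner, with $D=W^C$,*
$$\mathrm{RMSE}\le\frac{2\sqrt{41}}{\sqrt n}\Big(\|G-Y\|_F+\|Y-Y_k\|_F\Big).$$

*Proof.* An entry that is rounded incorrectly is at distance at least $1/2$ from the true label. Hence, as in Tai & Lin (2012) and Bi & Kwok (2013), $\|\hat Y-Y\|_F\le2\|HD-Y\|_F$. It remains to bound $\|HD-Y\|_F$.

(a) Write $HD-Y=(H-Y_C)D+(Y_CD-Y)$. Apply the triangle inequality and Corollary 1.

(b) Here $G=QY$ and $H=QY_C$, where $Q=XX^\dagger$ satisfies $\|Q\|_2\le1$. Write $HD-Y=(G-Y)+Q(Y_CD-Y)$, and conclude as in (a).

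(c) Here $HD=GW$. Since $\|G-Y_k\|_F\le\|G-Y\|_F+\|R\|_F$, Proposition 2 gives $\|HD-Y\|_F^2\le41(\|G-Y\|_F+\|R\|_F)^2$. □

Part (b) covers the learner and decoder used in the experiments of Bi & Kwok (2013). Part (c) shows that $O(k\log k)$ label-wise classifiers match the training error of all $d$ classifiers, up to a constant factor and the rank-$k$ encoding error.

### 3.4. Extension to Ratios Close to One

Matrix concentration also gives a squared ratio of $1+\gamma$ with $O(k\log k+k/\gamma)$ trials. We recover this by damping the later steps, a device known as underrelaxation (Censor et al., 1983).

**Proposition 4.** *Suppose that the labels from $s$ further trials are added to $C$. With probability at least $0.9-4\epsilon^2$,*
$$\|Y-Y_CY_C^\dagger Y\|_F^2\le\Big(1+\frac{80k}{2k+s}\Big)\|Y-Y_k\|_F^2 .$$

*Proof.* Let $\eta_j=k/(2k+j)$. For $j=0,\dots,s-1$, with $i=i_{T+j+1}$ and $\eta=\eta_j$, set
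$$M_{T+j+1}=M_{T+j}(I-\eta P_i)+\eta\,\frac{e_iv_i^\top}{\|v_i\|_2^2}.$$
Each step multiplies $B_t=I-V^\top M_t$ by the contraction $I-\eta P_i$. So $\|B_{T+s}\|_F\le1/2$ with probability at least $1-4\epsilon^2$.

Let $N_j=RM_{T+j}$. In the expansion of $\|N_{j+1}\|_F^2$, the cross term is $2\eta(1-\eta)R_{(i)}^\top N_jv_i/\|v_i\|_2^2$. Its conditional mean is $\frac{2\eta(1-\eta)}k\operatorname{tr}(N_j^\top RV)=0$. Computing the other two terms as in Proposition 1,
$$\mathbb E\|N_{j+1}\|_F^2\le\Big(1-\frac{2\eta-\eta^2}k\Big)\mathbb E\|N_j\|_F^2+\frac{\eta^2}k\|R\|_F^2 .$$
We claim that $\mathbb E\|N_j\|_F^2\le2\eta_j\|R\|_F^2$. For $j=0$, this is Proposition 1. The inductive step holds because $\eta\le1/2$ gives
$$2\eta-\frac{3\eta^2-2\eta^3}k\le2\eta\Big(1-\frac\eta k\Big)\le\frac{2\eta}{1+\eta/k}=2\eta_{j+1}.$$
By Markov's inequality, $\|N_s\|_F^2\le20\eta_s\|R\|_F^2$ with probability at least $0.9$. Now use (4) and (5) with $M_{T+s}$ in place of $M_T$ and with $G=Y$, and conclude as in Corollary 1. □

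## 4. Counterexamples

In this section, all label matrices are binary and the decoder is $Y_C^\dagger Y$. We fix any $\epsilon$ with $4\epsilon^2<0.9$.

### 4.1. The Stopping Rule

Let $Y=[I_k\;\;I_k]$ with $k\ge2$, so that the labels form $k$ identical pairs. Then $R=0$, we may take $V=Y^\top/\sqrt2$, and (1) is uniform.

By symmetry, ML-CSSP returns a uniformly random $k$-subset of the labels. This remains true after conditioning on its stopping time, which is unchanged when the indices are permuted. The subset meets every pair with probability
$$2^k\Big/\binom{2k}k\le\frac{2k+1}{2^k}.$$
If it misses a pair, $(V^\top)_C$ is singular and $Y_C$ has a zero row. The encoding error is then positive, and so is the RMSE, even when $H=Y_C$. Since $R=0$, each of S1, S2 and S4 fails with probability tending to 1 as $k$ grows.

The same matrix shows that $T$ is nearly optimal. After $t$ trials, the number of missed pairs has mean $\mu=k(1-1/k)^t$. Its variance is at most $\mu$, because $(1-2/k)^t\le(1-1/k)^{2t}$. By Chebyshev's inequality, every pair is met with probability at most $1/\mu$. To have any finite approximation ratio with probability $1/2$, we therefore need $\mu\le2$, and hence
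$$t\ge(k-1)\ln(k/2).$$

### 4.2. The Number of Selected Labels

No other rule for choosing exactly $k$ labels can rescue S2 or S4. The example is a binary version of the lower bound of Deshpande et al. (2006).

Let $d=k+1$. The rows of $Y$ are $e_1^\top,\dots,e_d^\top$, together with $a\ge1$ copies of each $(e_l+e_{l+1})^\top$, $l=1,\dots,k$. Then
$$K=Y^\top Y=I+a\sum_{l=1}^k(e_l+e_{l+1})(e_l+e_{l+1})^\top .$$
The kernel of the sum is spanned by the vector $z$ with $z_l=(-1)^l$. Hence $\|R\|_F^2=\lambda_{\min}(K)=1$, and $K^{-1}\to zz^\top/d$ as $a\to\infty$.

Suppose that $C$ omits label $j$, and put $x=K^{-1}e_j/(K^{-1})_{jj}$. Then $x_j=1$ and $Y_C^\top Yx=0$. So $Yx$ is the residual of column $j$ after projection onto the columns of $Y_C$, and
$$\|Y-Y_CY_C^\dagger Y\|_F^2=\|Yx\|_2^2=\frac1{(K^{-1})_{jj}}\longrightarrow k+1 .$$
For large $k$ and $a$, this contradicts S2 for every $C$.

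Now take $H=Y_C$. On the sample with label row $e_l^\top$, $l\ne j$, the decoded value of label $j$ is $-x_l$, which tends to $-z_l/z_j$. When $l-j$ is odd, this limit is 1 while the true label is 0. There are at least $k/2$ such $l$. Thus, for large $a$, every $C$ has $\sqrt n\,\mathrm{RMSE}\ge\sqrt{k/2}$. The bound in S4 is the constant $2c$.

### 4.3. The Training Term

Let $k=1$ and $d=9$. Form $Y$ from 80 all-one rows, the nine rows of $I_9$, and 111 zero rows. This matrix has full column rank, and ML-CSSP stops after one trial.

Linear regression on a single constant feature makes every entry of $H$ equal to $81/200$. The entries of $Y_C^\dagger Y$ are $1$ and $80/81$. Hence $\hat Y=0$ and $\sqrt n\,\mathrm{RMSE}=\sqrt{9\cdot81}=27$.

On the other hand, $\|H-Y_C\|_F\le\|Y_C\|_F=9$. Each of the eight other columns is at distance $\sqrt2$ from $Y_C$, so the encoding error is at most 4. Whichever label is drawn, S3 would give $27\le2(9+4)=26$.

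The faulty step is equation (11) of Bi & Kwok (2013), which asserts that $\|Y_C^\dagger Y\|_2=1$. The formula used there for $Y_C^\dagger$ is checked against only two of the four Moore–Penrose conditions. In this example, the norm exceeds $2.9$.

Neither a larger constant nor the new stopping rule repairs the training term. Let $k=1$, let all $d$ columns of $Y$ equal $(1,0,0)^\top$, and use the same learner. For every nonempty $C$, all decoded entries equal $1/3$. Therefore
$$R=0,\qquad\sqrt n\,\mathrm{RMSE}=\sqrt d,\qquad\|H-Y_C\|_F=\sqrt{2|C|/3}.$$
The coefficient of $\|H-Y_C\|_F$ must then be at least of order $\sqrt{d/|C|}=\|Y_C^\dagger Y\|_2$. This matches Proposition 3(a).

## 5. Conclusion

The error bound stated for ML-CSSP fails because $k$ labels are too few and because decoding can multiply the training error. Once these two points are corrected, it holds with the original sampling distribution and success probabilities. Its proof needs only two second-moment calculations for one recursion, followed by a $k\times k$ inversion. For fixed $\epsilon$, the same argument gives a squared approximation ratio of $1+\gamma$, $0<\gamma\le1$, after $k\ln k+O(k/\gamma)$ trials. The leading term cannot be lowered for independent leverage score sampling.
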